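# How Many Distances Identify a Treatment Effect under Matérn Spatial Confounding?

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric covariance model can identify a treatment effect despite an unmeasured spatial confounder. For the Matérn family with unknown smoothness, however, the available results need infinitely many locations. We determine which finite sets of locations suffice. The answer depends only on the number $m$ of distinct distances between locations. In the full bivariate Matérn model, the usual condition on the exposure-confounder association guarantees identifiability if and only if $m\ge5$. The locations identify everything that the entire field would identify if and only if $m\ge6$. In the parsimonious model the threshold is two, which proves a conjecture of Tang, Li and Li. The main tool is that a nontrivial combination of three Matérn correlation functions has at most five zeros, and that any five zeros can occur.

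## 1 Introduction

When a confounder is unmeasured but spatially structured, a joint model for the confounder and the exposure may separate the treatment effect from the omitted variable bias [6, 15]. For point-referenced data, a standard choice is the bivariate Matérn model [5], which Guan et al. [6] studied in the spectral domain. Datta and Stein [2] and Huang [10] characterize when the effect can be estimated consistently as the observations resolve ever finer scales. Huang also shows that, at a fixed resolution, the nonparametric assumption of vanishing fine-scale confounding does not identify the effect. For a fixed monitoring network, it is therefore important to know what a parametric model can deliver.

The closest work is that of Tang, Li and Li [16]. They reduce identifiability at finitely many locations to a linear independence property of the covariance family, and verify this property for powered exponential covariances with known power. For Matérn covariances they treat the parsimonious model, assuming either known smoothness or distances that diverge to infinity. They conjecture that finitely many locations suffice for that model.

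In this paper, we ask exactly which sets of locations identify the effect when all three ranges and all three smoothness parameters are unknown. Counting parameters suggests that three or four distinct distances are enough. We show that five always suffice and that four never do, whatever the geometry or dimension. One more distance is needed to cover the case in which there is no confounding but the analyst does not know this.

We first count the zeros of combinations of Matérn functions, by connecting them with sparse polynomial equations [7, 12]. We then treat the parsimonious model, the full model, and models with several confounders. Proofs are in the supplementary material.

## 2 Spatial Model with Matérn Covariances

Let $s_1,\ldots,s_n\in\mathbb R^d$ be distinct locations, with $n\ge2$, and let $W_{ij}=\|s_i-s_j\|$. Write $w_1<\cdots<w_m$ for the distinct positive entries of $W$, and set $w_0=0$. Following [16], we assume
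$$
Y=Z\beta+U+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_n),\qquad
\begin{pmatrix}U\\ Z\end{pmatrix}\sim\mathcal N(0,\Sigma),\qquad
\Sigma=\begin{pmatrix}\Sigma_{UU}&\Sigma_{UZ}\\ \Sigma_{ZU}&\Sigma_{ZZ}\end{pmatrix}. \tag{1}
$$
The outcome $Y$ and the exposure $Z$ are observed, and the confounder $U$ is not. The noise $\epsilon$ is independent of $(U,Z)$, and $\sigma_\epsilon>0$. Measured covariates can be removed as in [16].

For $\psi=(\phi,\nu)\in(0,\infty)^2$, the Matérn correlation with range $\phi$ and smoothness $\nu$ is
$$
C(\psi;w)=\frac{2^{1-\nu}}{\Gamma(\nu)}(w/\phi)^\nu K_\nu(w/\phi),\qquad C(\psi;0)=1 .
$$
The *full* bivariate Matérn model sets
$$
(\Sigma_{UU})_{ij}=\sigma_U^2C(\psi_U;W_{ij}),\quad
(\Sigma_{ZZ})_{ij}=\sigma_Z^2C(\psi_Z;W_{ij}),\quad
(\Sigma_{UZ})_{ij}=\rho\sigma_U\sigma_ZC(\psi_{UZ};W_{ij}), \tag{2}
$$
with $\sigma_U,\sigma_Z>0$. The *parsimonious* model adds the constraints
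$$
\phi_U=\phi_Z=\phi_{UZ},\qquad \nu_{UZ}=(\nu_U+\nu_Z)/2. \tag{3}
$$

Let $\theta$ collect all the parameters. As in [16], we allow every $\theta$ for which $\Sigma$ is positive definite. Two parameter values are *equivalent* if they give the same distribution of $(Y,Z)$. A parameter is *identifiable* at $\theta$ if it is constant over the values equivalent to $\theta$. This describes what independent replications at the given locations can reveal. It does not assert consistent estimation from one realization.

We call $\theta$ *valid on $\mathbb R^d$* if the functions in (2) are the covariances of a bivariate process on all of $\mathbb R^d$. Our positive results remain true if only valid values are allowed. The counterexamples in Theorems 3 and 4 are valid, so the thresholds five and six hold under either convention.

## 3 Linear Independence of Matérn Functions

Two equivalent parameter values produce combinations of Matérn functions that vanish at the observed distances. We therefore need to know how many zeros such combinations can have. Put
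$$
N(K)=\frac{K^3}{3}-\frac{3K^2}{2}+\frac{25K}{6}-3,
$$
so that $N(1)=0$, $N(2)=2$ and $N(3)=5$.

**Theorem 1.** *Let $F=\sum_{l=1}^Kc_lC(\psi_l;\cdot)$, where the $\psi_l$ are distinct and the $c_l$ are not all zero. The number of distinct zeros of $F$ in $[0,\infty)$ is at most*

*(i) $K-1$, if the $\psi_l$ have a common range or a common smoothness;*

*(ii) $2K-2$, if their smoothness parameters differ by integers;*

*(iii) $N(K)$ in general.*

*Moreover, any five distinct points of $[0,\infty)$ are the zeros of some such $F$ with $K=3$.*

In the terminology of [16], the Matérn family is thus 3-linearly independent with respect to a set if and only if the set has at least six elements.

A Matérn function is a gamma mixture of Gaussian functions. The classical variation diminishing property [11, 14] reduces the upper bounds to counting the sign changes of a combination of gamma densities. This is a limiting form of a problem about two sparse polynomials in two variables. Two trinomials have at most five isolated positive common roots, by Li, Rojas and Wang [12], and Haas [7] showed that five can occur. For $K=3$ we give a direct proof in the spirit of [12]. Part (ii) adapts an argument of Avendaño [1]. For $K\ge4$, part (iii) uses a bound of El Hilany and Tavenas [3], and this case is needed only in §4.4.

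Haas's example does not give the last assertion of Theorem 1, since both taking the limit and mixing can destroy zeros. We instead construct triples of Matérn functions that are dependent to high order at the origin. One such triple satisfies
$$
170\,C\big(\sqrt{27},\tfrac{43}{9};w\big)=159\,C\big(\sqrt{26},\tfrac{66}{13};w\big)+11\,C\big(\sqrt{18},\tfrac{14}{3};w\big)+o(w^8)\qquad(w\to0).
$$
We then split the multiple zero at the origin into five prescribed zeros.

## 4 Bivariate Matérn Models

### 4.1 Parsimonious Model

We begin with the model in the conjecture of [16].

**Theorem 2.** *Suppose that the model is given by (1)–(3).*

*(i) If $m\ge2$ and $\nu_U\ne\nu_Z$, then all parameters are identifiable.*

*(ii) If $\nu_U=\nu_Z$, or if $m=1$ and $\rho\ne0$, then $\beta$ is not identifiable.*

Conditions on parameters always refer to the true value. They are not imposed on competing values.

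The condition $m\ge2$ fails only when the locations are the vertices of a regular simplex. Any three locations on a line, or any four in the plane, are therefore enough. Compared with [16, Theorem 6], Theorem 2 replaces diverging distances by two arbitrary ones, and also removes the assumption $\rho\neq0$.

### 4.2 Full Model under Confounding

For a general bivariate covariance family, [16, Theorem 5] assumes
$$
\rho\ne0\quad\text{and}\quad\psi_{UZ}\ne\psi_Z. \tag{4}
$$
The next theorem determines the sets of locations for which this condition is sufficient in the Matérn model.

**Theorem 3.** *Suppose that the model is given by (1)–(2).*

*(i) If $m\ge5$ and (4) holds, then all parameters are identifiable.*

*(ii) For every set of locations with $m\le4$, there are two equivalent parameter values with treatment effects $1$ and $0$. Both satisfy (4) and are valid on $\mathbb R^d$.*

Part (i) combines Theorem 1 with the comparison of covariances in [16], using the distance zero as a sixth point. Part (ii) shows that no choice of four distances can replace the fifth. The next proposition describes how widespread the failure is.

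**Proposition 1.** *Suppose that the model is given by (1)–(2).*

*(i) If $m=4$, there is a Lebesgue null set $E\subset(0,\infty)^4$ such that all parameters are identifiable whenever $\rho\ne0$ and $(\psi_{UZ},\psi_Z)\notin E$.*

*(ii) If $m=3$, there is a nonempty open set of valid parameter values, each equivalent to a valid value with a different treatment effect.*

*(iii) If $m\le2$, then $\beta$ is not identifiable at any parameter value.*

### 4.3 Full Model at the Remaining Parameter Values

Condition (4) excludes $\rho=0$. An analyst who allows for confounding would still like to recover the effect when there happens to be none. This requires a sixth distance.

**Theorem 4.** *Suppose that the model is given by (1)–(2).*

*(i) If $m\ge6$, equivalent parameter values give the same covariance functions for $(Y,Z)$ at every distance. The set of treatment effects of the values equivalent to $\theta$ is*
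$$
\begin{cases}
\{\beta\}, & \text{if (4) holds},\\
\{\beta,\ \beta+2\rho\sigma_U/\sigma_Z\}, & \text{if (4) fails and }\psi_U\ne\psi_Z,\\
\mathbb R, & \text{if (4) fails and }\psi_U=\psi_Z .
\end{cases}
$$
*In particular, $\beta$ is identifiable when $\rho=0$ and $\psi_U\ne\psi_Z$.*

*(ii) For every set of locations with $m\le5$, some parameter value with $\rho=0$, $\psi_U\ne\psi_Z$ and $\beta=1$ is equivalent to a value with treatment effect $0$. Both are valid on $\mathbb R^d$.*

Thus additional locations can resolve some ambiguity if and only if $m\le5$. Table 1 collects the results for the full model.

| $m$ | Identifiability of $\beta$ |
|---|---|
| $1$ or $2$ | fails everywhere |
| $3$ | fails on a nonempty open set |
| $4$ | holds almost everywhere, but not everywhere under (4) |
| $5$ | holds under (4), but not always when $\rho=0$ and $\psi_U\neq\psi_Z$ |
| $\ge6$ | the same as for the entire field |

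*Table 1. Each row applies to every set of locations with the stated number of distinct distances.*

These conditions are easy to check. Three locations never reach either threshold, while almost every set of four locations has $m=6$. A regular nonagon has $m=4$, and a $3\times3$ square grid has $m=5$. Erdős and Fishburn [4] showed that a planar set with at most four distances has at most nine points, and that one with at most five has at most twelve. Hence Theorem 3(i) applies to any ten locations in the plane, and Theorem 4(i) to any thirteen.

The same thresholds apply when only $m$ positive lags of a larger network are used, as in a pairwise likelihood with a distance cutoff. Our counterexamples have smoothness between four and six. We have not determined the thresholds when the smoothness is known to lie below a smaller bound.

### 4.4 Models with Several Confounders

Finally, let $U$ be a sum of $q$ confounders, each having its own Matérn cross-covariance with the exposure:
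$$
(\Sigma_{ZZ})_{ij}=\sigma_Z^2C(\psi_Z;W_{ij}),\qquad
(\Sigma_{UZ})_{ij}=\sum_{l=1}^q\gamma_lC(\psi_l;W_{ij}). \tag{5}
$$
Here $q$ is known, and $\Sigma_{UU}$ is restricted only by positive definiteness of $\Sigma$.

**Theorem 5.** *Suppose that the model is given by (1) and (5), that all $\gamma_l$ are nonzero, and that $\psi_1,\ldots,\psi_q,\psi_Z$ are distinct.*

*(i) If the model imposes a common unknown range, then $\beta$ is identifiable if and only if $m\ge2q$.*

*(ii) If the model restricts all smoothness parameters to $\{1/2,3/2,\ldots\}$, then $\beta$ is identifiable when $m\ge4q$.*

*(iii) Without either restriction, $\beta$ is identifiable when $m\ge N(2q+1)$.*

Taking $q=1$ shows that five distances identify $\beta$ under (4) with no model for the marginal covariance of $U$. It also shows that four are enough for half-integer smoothness. We do not claim that (ii) is sharp, or that (iii) is sharp for $q\ge2$.

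# Supplementary Material

Section A1 records the equations for equivalence and two representations of the Matérn function. Section A2 proves Theorem 1. Sections A3, A4 and A5 treat the parsimonious model, the full model and the model with several confounders.

## A1 Technical details for §2

### A1.1 Equations for equivalent parameter values

Write $\gamma=\rho\sigma_U\sigma_Z$ and $C_Z=C(\psi_Z;\cdot)$, and define $C_U$ and $C_{UZ}$ similarly. Tildes refer to a second parameter value $\tilde\theta$, and $\delta=\beta-\tilde\beta$.

Under $\theta$ we have $Y-\tilde\beta Z=U+\delta Z+\epsilon$. Comparing the covariances of $(Z,Y-\tilde\beta Z)$ shows that $\theta$ and $\tilde\theta$ are equivalent if and only if, at $w_0,\ldots,w_m$,
$$
\tilde\sigma_Z^2\tilde C_Z=\sigma_Z^2C_Z, \tag{A1}
$$
$$
\tilde\gamma\tilde C_{UZ}=\gamma C_{UZ}+\delta\sigma_Z^2C_Z, \tag{A2}
$$
$$
\tilde\sigma_U^2\tilde C_U+\tilde\sigma_\epsilon^2\mathbf 1_{w=0}
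=\sigma_U^2C_U+2\delta\gamma C_{UZ}+\delta^2\sigma_Z^2C_Z+\sigma_\epsilon^2\mathbf 1_{w=0}. \tag{A3}
$$
Whenever we construct a value $\tilde\theta$, parameters that are not mentioned keep their values from $\theta$.

### A1.2 Mixture and spectral representations

By [13, (10.32.10)] and $K_{-\nu}=K_\nu$,
$$
C(\psi;w)=\int_0^\infty e^{-w^2/(4t)}g_\psi(t)\,dt,\qquad
g_\psi(t)=\frac{t^{\nu-1}e^{-t/\phi^2}}{\Gamma(\nu)\phi^{2\nu}}. \tag{A4}
$$
For each $w$, this is a real analytic function of $\psi$, and it can be differentiated in $\psi$ under the integral.

The spectral density of $C(\psi;\cdot)$ on $\mathbb R^d$ is
$$
f_\psi(\omega)=\frac{\Gamma(\nu+d/2)\,\phi^d}{\pi^{d/2}\Gamma(\nu)}\,(1+\phi^2\|\omega\|^2)^{-\nu-d/2}.
$$
Suppose that
$$
\gamma^2f_{\psi_{UZ}}^2<\sigma_U^2\sigma_Z^2f_{\psi_U}f_{\psi_Z}\quad\text{on }\mathbb R^d. \tag{A5}
$$
Then the spectral matrix is everywhere positive definite. Hence $\theta$ is valid on $\mathbb R^d$, and $\Sigma$ is positive definite at any distinct locations; see [5].

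We also use the following bound, which is immediate from the formula for $f_\psi$. If $\nu\ge\nu'$, then
$$
\frac{f_\psi}{f_{\psi'}}\le B(\psi,\psi'):=\frac{f_\psi(0)}{f_{\psi'}(0)}\max\{1,\phi'^2/\phi^2\}^{\nu'+d/2}. \tag{A6}
$$
The function $B$ is continuous, and is unchanged when both ranges are multiplied by the same constant.

## A2 Technical details for §3

### A2.1 Proof of the upper bounds in Theorem 1

We use a standard consequence of Rolle's theorem [14, Part V]. A nonzero exponential polynomial $\sum_lp_l(u)e^{\alpha_lu}$, with distinct real $\alpha_l$, has at most $\sum_l(1+\deg p_l)-1$ real zeros, counted with multiplicity. We need two lemmas, the first of which is the classical variation diminishing argument.

**Lemma A1.** *Let $G\not\equiv0$ be real analytic and integrable on $(0,\infty)$, with exactly $r$ sign changes. Then $F(w)=\int_0^\infty e^{-w^2/(4t)}G(t)\,dt$ has at most $r$ zeros in $[0,\infty)$.*

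*Proof.* Suppose that $F$ vanishes at distinct $u_0,\ldots,u_r\ge0$. Choose a nontrivial combination $P(t)=\sum_{i=0}^rp_ie^{-u_i^2/(4t)}$ that vanishes at the $r$ points where $G$ changes sign. As an exponential polynomial in $1/t$, it has no other zeros, and these zeros are simple. Thus $PG$ does not change sign and is not identically zero. This contradicts $\int PG=\sum_ip_iF(u_i)=0$. ∎

**Lemma A2.** *Let $h_i(t)=t^{\alpha_i}e^{b_it}$ for $i=1,2$, where $(\alpha_1,b_1)$, $(\alpha_2,b_2)$ and $(0,0)$ are distinct. For $A_1,A_2>0$, the function $h=A_1h_1+A_2h_2$ takes the value $1$ at most five times on $(0,\infty)$.*

*Proof.* Put $\ell_i(t)=\alpha_i+b_it$ and $\Delta=\alpha_2b_1-\alpha_1b_2$. Since $th_i'=\ell_ih_i$, each $h_i$ takes any value at most twice.

If $\Delta=0$, then $h_2=h_1^r$ with $r\notin\{0,1\}$. The equation $A_1y+A_2y^r=1$ has at most two positive solutions, so $h=1$ has at most four.

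Now let $\Delta\ne0$. By Rolle's theorem, it suffices to show that $h$ has at most four critical points. We have $th'=A_1\ell_1h_1+A_2\ell_2h_2$, and $\ell_1$ and $\ell_2$ have no common zero. Every critical point therefore lies in
$$
J=\{t>0:\ell_1(t)\ell_2(t)<0\}
$$
and solves $R=A_2/A_1$, where $R=-\ell_1h_1/(\ell_2h_2)$. On $J$,
$$
\ell_1\ell_2\,\frac{R'}{R}=Q+\Delta,\qquad Q=\frac{\ell_1\ell_2(\ell_1-\ell_2)}{t}.
$$

First suppose that $J$ is an interval or is empty. No two of $\ell_1,\ell_2,\ell_1-\ell_2$ are proportional, so at most one of them is constant. Hence $t(Q+\Delta)$ is a polynomial of degree two or three. So $R'$ has at most three zeros in $J$, and $R=A_2/A_1$ has at most four solutions.

Otherwise $\ell_1\ell_2$ is a concave quadratic with two positive roots. Then $b_1b_2<0$, and after relabelling, the roots $t_i$ of $\ell_i$ satisfy $t_1<t_2$ and $J=(0,t_1)\cup(t_2,\infty)$. The root $t_3=(b_1t_1-b_2t_2)/(b_1-b_2)$ of $\ell_1-\ell_2$ lies between $t_1$ and $t_2$. Up to a positive constant,
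$$
|Q(t)|=|1-t_1/t|\;|t-t_2|\;|t-t_3|.
$$
Each factor strictly decreases on $(0,t_1)$ and strictly increases on $(t_2,\infty)$. So $R'$ has at most one zero in each interval, and $R=A_2/A_1$ has at most two solutions in each. ∎

*Proof of Theorem 1(i)–(iii).* The bounds increase with $K$, so we may assume that every $c_l$ is nonzero. By (A4) and Lemma A1, it suffices to bound the sign changes of
$$
G(t)=\sum_{l=1}^Kc_lg_{\psi_l}(t)=\sum_{l=1}^Kc_l'\,t^{\nu_l-1}e^{-\lambda_lt},\qquad \lambda_l=\phi_l^{-2}.
$$
The terms have different orders of decay at infinity, so $G\not\equiv0$.

For (i), $G$ is a positive function times a sum of $K$ exponentials in $\log t$ or in $t$. It therefore has at most $K-1$ zeros.

For (ii), write $\nu_l=\nu+n_l$ with integers $n_l\ge0$, and order the terms so that $\lambda_1\ge\cdots\ge\lambda_K$. Define the entire functions
$$
H_K=c_K't^{n_K},\qquad H_l=c_l't^{n_l}+e^{(\lambda_l-\lambda_{l+1})t}H_{l+1}\quad(l<K),
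$$
so that $G=t^{\nu-1}e^{-\lambda_1t}H_1$. For $b\ge0$, multiplication by $1+bt$ does not increase the number of sign changes among Taylor coefficients. Neither does multiplication by $e^{bt}=\lim_r(1+bt/r)^r$. Altering one coefficient adds at most two sign changes. The coefficients of $H_1$ therefore have at most $2K-2$ sign changes, and Descartes' rule for power series [14, Part V] gives the bound.

For (iii), the case $K=1$ is trivial. If $K=2$, the ratio of the two terms takes any value at most twice. If $K=3$, either all terms have the same sign, or we divide by the term whose sign differs from the other two and apply Lemma A2.

For $K\ge4$ we use [3, Theorem 1.1 and §2]: a sum of $K$ terms $c\,x^{p}(1-x)^{p'}$ with rational exponents, if not identically zero, has at most $N(K)$ zeros in $(0,1)$. Suppose that $G$ alternates strictly in sign at $N(K)+2$ points. For large $\Lambda$, so does
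$$
\sum_lc_l'\,t^{\nu_l-1}(1-t/\Lambda)^{\Lambda\lambda_l}.
$$
This remains true when the exponents are replaced by nearby rationals. Setting $x=t/\Lambda$ contradicts the cited bound. ∎

### A2.2 Combinations with five prescribed zeros

Let $T$ have the gamma density $g_\psi$, with $\nu>4$. For $0\le j\le4$, define
$$
\mu_j(\psi)=E(T^{-j})=\prod_{i=1}^j\frac1{r_i(\psi)},\qquad r_i(\psi)=(\nu-i)\phi^2,
$$
and write $\mu=(\mu_0,\ldots,\mu_4)^{\mathrm T}$. By (A4), $(-1)^j\mu_j(\psi)$ is the $j$th derivative of $x\mapsto C(\psi;2\sqrt x)$ at zero.

We need two lemmas. The first gives a dependent triple at the origin, and the second moves its zeros.

**Lemma A3.** *For every $d$, there are $a_1,a_2>0$ and $\psi_0,\psi_1,\psi_2$, with $4<\nu_2<\nu_0<\nu_1<6$, such that*

*(a) $\mu(\psi_0)=a_1\mu(\psi_1)+a_2\mu(\psi_2)$;*

*(b) $a_1B(\psi_1,\psi_2)<a_2$, $\ B(\psi_0,\psi_2)<2a_2$ and $a_1B(\psi_1,\psi_0)<1$;*

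*(c) the matrix with columns $\mu(\psi_1),\partial_\phi\mu(\psi_1),\partial_\nu\mu(\psi_1),\mu(\psi_2),\partial_\phi\mu(\psi_2)$ is nonsingular, and so is its leading $4\times4$ submatrix.*

*Proof.* For $k>3$, define $\psi_0,\psi_1,\psi_2$ by the values of $\phi^2$ and $\nu$ below. The remaining columns follow by substitution.

| | $\phi^2$ | $\nu$ | $r_1$ | $r_2$ | $r_3$ | $r_4$ |
|---|---|---|---|---|---|---|
| $\psi_0$ | $k^2+2k+3$ | $5-6/\phi^2$ | $4k^2+8k+6$ | $3(k+1)^2$ | $2k(k+2)$ | $(k-1)(k+3)$ |
| $\psi_1$ | $k^2+k+6$ | $6-24/\phi^2$ | $5k^2+5k+6$ | $4k(k+1)$ | $3(k-1)(k+2)$ | $2(k-2)(k+3)$ |
| $\psi_2$ | $k^2+2$ | $5-6/\phi^2$ | $4k^2+2$ | $3k^2$ | $2(k-1)(k+1)$ | $(k-2)(k+2)$ |

Put $a_i=M_i/M_0$, where
$$
M_0=(k+1)(k+4)\,r_1(\psi_0),\qquad M_1=4(2k+1)\,r_1(\psi_1),\qquad M_2=k(k-3)\,r_1(\psi_2).
$$
We show that every sufficiently large $k$ has the required properties.

First, we prove (a). The coordinate $j=0$ holds because
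$$
M_0=M_1+M_2=4k^4+28k^3+62k^2+62k+24 .
$$
Dividing successively by the columns $r_1,\ldots,r_4$ of the table gives, for $1\le j\le4$,
$$
M_0\mu_j(\psi_0):M_1\mu_j(\psi_1):M_2\mu_j(\psi_2)=(k+2-j)(k+4):(5-j)(2k+1):(k-3)(k+j-1). \tag{A7}
$$
On the right, the first entry is the sum of the other two.

Second, we prove (b). As $k\to\infty$, we have $a_1\to0$, $a_2\to1$, $\nu_0\to5$, $\nu_2\to5$ and $\nu_1\to6$, and all ratios of ranges tend to one. Thus $B(\psi_0,\psi_2)\to1$, while $B(\psi_1,\psi_2)$ and $B(\psi_1,\psi_0)$ stay bounded. Also $\nu_2<\nu_0$ and $\nu_1<6$ for every $k$. So (b) and the ordering of the $\nu_i$ hold for large $k$.

Third, we prove (c). If $\partial_\phi$ is replaced by $\phi\partial_\phi$, both determinants become rational functions of $k$. It therefore suffices to show that they are nonzero at $k=4$. For $v=(v_0,\ldots,v_4)$, set
$$
e_j(v)=r_j(\psi_1)\left\{\frac{v_j}{\mu_j(\psi_1)}-\frac{v_{j-1}}{\mu_{j-1}(\psi_1)}\right\}\quad(1\le j\le4),\qquad
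L(v)=(e_1-2e_2+e_3,\ e_2-2e_3+e_4).
$$
For the first three columns of the matrix, $(e_j)$ is respectively zero, a nonzero multiple of $(r_j(\psi_1))$, and a nonzero constant sequence. Since $r_j$ is a nonconstant affine function of $j$, these columns are annihilated by $L$. They are also linearly independent in their first three coordinates.

The last two columns are nonzero multiples of $v=(M_2/M_1)\mu(\psi_2)$ and $v'=(jv_j)_j$. At $k=4$ we have $(r_j(\psi_1))=(106,80,54,28)$, and the values of $M_1,M_2$ together with (A7) give
$$
\big(v_j/\mu_j(\psi_1)\big)_{j=0}^4=\left(\tfrac{11}{159},\tfrac19,\tfrac5{27},\tfrac13,\tfrac79\right).
$$
Consequently,
$$
27e(v)=(120,160,216,336),\qquad 27L(v)=(16,64),
$$
$$
27e(v')=(318,560,918,1596),\qquad 27L(v')=(116,320).
$$
The vectors $L(v)$ and $L(v')$ are independent, so the $5\times5$ matrix is nonsingular. The first component of $L$ involves only the coordinates $0,\ldots,3$ and is nonzero at $v$. So the leading $4\times4$ submatrix is nonsingular too. ∎

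As $k\to\infty$, this construction degenerates to the linear relation among $g_{(\phi,\nu)}$, $\partial_\phi g_{(\phi,\nu)}$ and $g_{(\phi,\nu+1)}$. The role of that relation in gamma mixtures was noted by Ho and Nguyen [9].

**Lemma A4.** *For every $d$ and any distinct $u_0,\ldots,u_4\ge0$, there are $a_1,a_2>0$ and $\psi_0,\psi_1,\psi_2$, with $4<\nu_2<\nu_0<\nu_1<6$, such that $C_i=C(\psi_i;\cdot)$ and $f_i=f_{\psi_i}$ satisfy*

*(a) $C_0=a_1C_1+a_2C_2$ at $u_0,\ldots,u_4$;*

*(b) $a_1f_1<a_2f_2$, $\ f_0<2a_2f_2$ and $a_1f_1<f_0$ on $\mathbb R^d$;*

*(c) $C_1,\partial_\phi C_1,\partial_\nu C_1,C_2$ are linearly independent on $\{u_0,\ldots,u_3\}$.*

*Proof.* Put $x_i=u_i^2/4$. For $\eta>0$, let $\mu_j^\eta(\psi)$ be $(-1)^jj!$ times the divided difference of $x\mapsto C(\psi;2\sqrt x)=E(e^{-x/T})$ at $\eta x_0,\ldots,\eta x_j$. The Hermite–Genocchi formula gives
$$
\mu_j^\eta(\psi)=E\{T^{-j}\exp(-\eta X_j/T)\}.
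$$
Here $X_j$ is a convex combination of $x_0,\ldots,x_j$, with weights uniform on the simplex and independent of $T$. At $\eta=0$ this expression equals $\mu_j(\psi)$. By dominated convergence, it and its gradient in $\psi$ are jointly continuous for $\nu>4$ and $\eta\ge0$.

Start from the values in Lemma A3, fix $\psi_0$ and $\nu_2$, and consider the five equations
$$
\mu^\eta(\psi_0)=a_1\mu^\eta(\psi_1)+a_2\mu^\eta(\psi_2)
$$
in the unknowns $(a_1,\phi_1,\nu_1,a_2,\phi_2)$. They hold at $\eta=0$, with nonsingular Jacobian by Lemma A3(c). The implicit function theorem with a continuous parameter gives solutions for small $\eta>0$, which tend to the starting values as $\eta\to0$. Fix $\eta>0$ so small that all the strict inequalities in Lemma A3 persist, and its part (c) holds with $\mu^\eta$ in place of $\mu$.

The vector $\mu^\eta(\psi)$ is obtained from $(C(\psi;\sqrt\eta\,u_i))_{i=0}^4$ by an invertible lower triangular matrix that does not depend on $\psi$. Hence (a) and (c) hold at the points $\sqrt\eta\,u_i$. Dividing all three ranges by $\sqrt\eta$ moves these statements to the points $u_i$ and leaves $B$ unchanged. Part (b) now follows from (A6). ∎

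Lemma A4(a) is the last assertion of Theorem 1, whose proof is now complete.

### A2.3 A remark on local interpolation

**Lemma A5.** *At any three distinct points $u_i\ge0$, the map $(a,\phi,\nu)\mapsto(aC(\psi;u_i))_i$ has nonsingular Jacobian whenever $a\ne0$. With $\phi$ fixed, the same holds for $(a,\nu)$ at any two distinct points.*

*Proof.* A nontrivial combination of $g_\psi$, $\partial_\phi g_\psi$ and $\partial_\nu g_\psi$ equals $g_\psi$ times a nontrivial combination of $1$, $t$ and $\log t$. It has at most two zeros. Without $\partial_\phi g_\psi$, the term $t$ is absent and there is at most one zero. The result follows from Lemma A1. ∎

## A3 Proofs for the Parsimonious Model

We use Theorem 1 in the following form. If a relation among Matérn functions holds at more points than the relevant bound allows, then all its coefficients vanish after terms with equal parameters are collected. The relation then holds at every distance. In particular, (A1) and $N(2)=2$ show that equivalent values satisfy
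$$
(\tilde\sigma_Z,\tilde\psi_Z)=(\sigma_Z,\psi_Z)\quad\text{whenever }m\ge2. \tag{A8}
$$

*Proof of Theorem 2(i).* Let $\tilde\theta$ be equivalent to $\theta$. By (A8) and (3), all functions in (A2) and (A3) have the same range. Relation (A2) has three terms and holds at three points, so it holds identically by Theorem 1(i).

First, we show that $\delta=0$ and $\tilde\gamma=\gamma$. If $\gamma\ne0$, then $\psi_{UZ}\ne\psi_Z$ forces $\tilde\psi_{UZ}=\psi_{UZ}$, and both claims follow. If $\gamma=0$ and $\delta\ne0$, then $\tilde\psi_{UZ}=\psi_Z$, and (3) gives $\tilde\psi_U=\psi_Z$. Relation (A3) now reads
$$
(\tilde\sigma_U^2-\delta^2\sigma_Z^2)C_Z=\sigma_U^2C_U\quad\text{at }w_1,w_2 .
$$
This contradicts Theorem 1(i), because $\nu_U\ne\nu_Z$. So again $\delta=0$, and (A2) gives $\tilde\gamma=\gamma$.

Second, (A3) reduces to $\tilde\sigma_U^2\tilde C_U=\sigma_U^2C_U$ at $w_1$ and $w_2$. Theorem 1(i) gives $(\tilde\sigma_U,\tilde\nu_U)=(\sigma_U,\nu_U)$, and hence $\tilde\rho=\rho$. Finally, (A3) at $w_0$ gives $\tilde\sigma_\epsilon=\sigma_\epsilon$. ∎

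*Proof of Theorem 2(ii).* If $\nu_U=\nu_Z$, the three correlation functions coincide. For every $\delta$, the pair $(U+\delta Z,Z)$ then satisfies (2)–(3) and gives the same $Y$ with effect $\beta-\delta$.

Now let $m=1$ and $\rho\ne0$. For small $\delta$, Lemma A5 and the inverse function theorem solve (A2) at $w_0,w_1$ for $(\tilde\gamma,\tilde\nu_{UZ})$, with the range fixed. Put $\tilde\nu_U=2\tilde\nu_{UZ}-\nu_Z$. Solve (A3) at $w_1$ for $\tilde\sigma_U^2$, and then at $w_0$ for $\tilde\sigma_\epsilon^2$. The resulting $\tilde\theta$ tends to $\theta$ as $\delta\to0$, so it is an allowed parameter value for small $\delta\ne0$. ∎

## A4 Proofs for the Full Model

### A4.1 Proof of Theorem 3

We need the following lemma.

**Lemma A6.** *If $m\ge3$, $\rho\ne0$, and $\tilde\theta$ is equivalent to $\theta$ with $\tilde\beta=\beta$, then $\tilde\theta=\theta$.*

*Proof.* With $\delta=0$, each of (A1)–(A3) is a two-term relation at $w_1,w_2,w_3$, with a nonzero coefficient on the right. Since $N(2)=2$, the coefficients and the Matérn parameters on the two sides agree. Then (A3) at $w_0$ gives $\tilde\sigma_\epsilon=\sigma_\epsilon$. ∎

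*Proof of Theorem 3(i).* Relation (A2) has three terms and holds at six points. Since $N(3)=5$, its collected coefficients vanish. By (4), the term $\gamma C_{UZ}$ can cancel only if $\tilde\psi_{UZ}=\psi_{UZ}$. The coefficient of $C_Z$ is then $\delta\sigma_Z^2$, so $\delta=0$. Lemma A6 completes the proof. ∎

*Proof of Theorem 3(ii).* Apply Lemma A4 with $u_i=w_i$ for $i\le m$, adding arbitrary further points if $m<4$. Give both parameter values the exposure covariance $a_2C_2$ and the same noise variance. Define the remaining parameters by
$$
\begin{aligned}
\theta:&\quad\beta=1,\quad \gamma C_{UZ}=a_1C_1,\quad \sigma_U^2C_U=a_2C_2;\\
\tilde\theta:&\quad\tilde\beta=0,\quad \tilde\gamma\tilde C_{UZ}=C_0,\quad \tilde\sigma_U^2\tilde C_U=2C_0.
\end{aligned} \tag{A9}
$$
Here $\delta=1$. Relation (A2) is $C_0=a_1C_1+a_2C_2$, and (A3) is twice this relation. So the two values are equivalent. Both satisfy (4), since $\psi_0,\psi_1,\psi_2$ are distinct.

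Condition (A5) reduces to $a_1f_1<a_2f_2$ for $\theta$, and to $f_0<2a_2f_2$ for $\tilde\theta$. Both inequalities hold by Lemma A4(b). ∎

### A4.2 Proof of Proposition 1

*Proof of (i).* The argument is a dimension count of the kind used for secant varieties; see [8] for its use with gamma moments. Write $c(\psi)=(C(\psi;w_i))_{i=0}^4$, and let $V_\psi\subset\mathbb R^5$ be the span of $c(\psi)$ and its two partial derivatives. Define the open set
$$
O=\{(\psi,\psi'):V_\psi+V_{\psi'}=\mathbb R^5\}.
$$

First, the complement of $O$ is null. For $\psi=(1,1)$ and $\psi'=(1,3)$, the space $V_\psi+V_{\psi'}$ contains the transforms, as in (A4), of $e^{-t}$ times each of $1,\log t,t,t^2,t^3$. A nontrivial combination of these five functions has at most four zeros. By Lemma A1, the five transformed vectors are independent, so $O$ is nonempty. Its complement therefore lies in the zero set of a real analytic $5\times5$ minor that is not identically zero.

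Second, consider the solutions $(\psi,\psi',\psi'',a,b)\in\mathbb R^8$ of
$$
c(\psi'')=a\,c(\psi)+b\,c(\psi'),\qquad(\psi,\psi')\in O,\quad ab\ne0. \tag{A10}
$$
The derivative of the right side in $(a,\psi,b,\psi')$ has image $V_\psi+V_{\psi'}=\mathbb R^5$. The solution set is thus empty or a smooth manifold of dimension three. Its projection to $(\psi,\psi')\in\mathbb R^4$ is null. Let $E$ be the union of this projection and the complement of $O$. Note that $E$ contains every pair with $\psi=\psi'$.

Finally, let $\rho\ne0$ and $(\psi_{UZ},\psi_Z)\notin E$, and suppose that an equivalent value has $\delta\ne0$. If $\tilde\gamma=0$, then (A2) contradicts $N(2)=2$. Otherwise, dividing (A2) by $\tilde\gamma$ gives a solution of (A10), contrary to the definition of $E$. Hence $\delta=0$, and Lemma A6 applies. ∎

*Proof of (ii).* Let $\theta$ and $\tilde\theta$ be as in (A9). Consider the eight values of the covariance functions $\operatorname{cov}(Y,Z)$ and $\operatorname{var}(Y)$ at $w_0,\ldots,w_3$. Their Jacobian at $\theta$ with respect to $(\beta,\gamma,\psi_{UZ})$ and $(\sigma_U^2,\psi_U,\sigma_\epsilon^2)$ is block triangular. The first diagonal block is nonsingular by Lemma A4(c). The second is nonsingular by Lemma A5 at $w_1,w_2,w_3$, because $\sigma_\epsilon^2$ enters only at $w_0$.

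By the implicit function theorem, every value near $\tilde\theta$ is therefore equivalent to a value near $\theta$ that shares its $(\sigma_Z,\psi_Z)$. The two treatment effects are near $0$ and $1$, so they differ.

It remains to check validity. Both $\theta$ and $\tilde\theta$ satisfy $2\nu_{UZ}>\nu_U+\nu_Z$. So the ratio of the left side of (A5) to the right side tends to zero as $\|\omega\|\to\infty$, uniformly near each of them. The ratio is jointly continuous in the parameters and $\omega$, and is less than one at $\theta$ and $\tilde\theta$. Hence (A5) holds in neighborhoods of both. ∎

*Proof of (iii).* Add a point if necessary, so that there are three points $w_0,w_1,w_2$. If $\gamma=0$, solve (A2) by taking $\tilde\psi_{UZ}=\psi_Z$ and $\tilde\gamma=\delta\sigma_Z^2$. If $\gamma\ne0$, Lemma A5 and the inverse function theorem solve (A2) for small $\delta$. In the same way, (A3) can be solved for $(\tilde\sigma_U^2,\tilde\psi_U)$ with the noise variance unchanged. The resulting $\tilde\Sigma$ is the covariance matrix of $(U+\delta Z,Z)$, so it is positive definite. ∎

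### A4.3 Proof of Theorem 4

*Proof of (i).* If (4) holds, the result follows from Theorem 3(i). Otherwise $\gamma C_{UZ}=\gamma C_Z$ at all distances. An equivalent value then satisfies (A8) and, at $w_1,\ldots,w_6$,
$$
\tilde\gamma\tilde C_{UZ}=(\gamma+\delta\sigma_Z^2)C_Z,\qquad
\tilde\sigma_U^2\tilde C_U=\sigma_U^2C_U+\delta(2\gamma+\delta\sigma_Z^2)C_Z. \tag{A11}
$$
Since $N(3)=5$, both relations hold identically. Then (A3) at $w_0$ gives $\tilde\sigma_\epsilon=\sigma_\epsilon$. So (A1)–(A3) hold at every distance, which proves the first assertion.

If $\psi_U\ne\psi_Z$, the second relation in (A11) forces $\tilde\psi_U=\psi_U$ and $\delta(2\gamma+\delta\sigma_Z^2)=0$. This means that $\tilde\beta$ equals $\beta$ or $\beta+2\rho\sigma_U/\sigma_Z$.

Conversely, take either of these values of $\delta$, or any $\delta$ if $\psi_U=\psi_Z$. Each right side in (A11) is then a multiple of a single Matérn function. So $(U+\delta Z,Z)$ satisfies (2), and the effect $\beta-\delta$ is attained. This alternative is valid on $\mathbb R^d$ whenever $\theta$ is. ∎

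*Proof of (ii).* Apply Lemma A4 to five positive points that include $w_1,\ldots,w_m$. Give both parameter values the exposure covariance $a_1C_1$, and set
$$
\begin{aligned}
\theta:&\quad\beta=1,\quad\gamma=0,\quad\sigma_U^2C_U=a_2C_2,\quad\sigma_\epsilon^2=1;\\
\tilde\theta:&\quad\tilde\beta=0,\quad\tilde\gamma\tilde C_{UZ}=a_1C_1,\quad\tilde\sigma_U^2\tilde C_U=C_0,\quad\tilde\sigma_\epsilon^2=a_1+a_2.
\end{aligned}
$$
Relations (A1) and (A2) hold identically. At the positive distances, (A3) is Lemma A4(a). At distance zero, both of its sides equal $1+a_1+a_2$. Condition (A5) is trivial for $\theta$. For $\tilde\theta$ it reduces to $a_1f_1<f_0$, which holds by Lemma A4(b). ∎

## A5 Proof for Models with Several Confounders

*Proof of Theorem 5.* Each stated bound implies $m\ge2$, so (A8) holds. In case (i), this also identifies the common range. Equality of $\operatorname{cov}(Y,Z)$ gives
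$$
\sum_{l=1}^q\tilde\gamma_lC(\tilde\psi_l;\cdot)=\sum_{l=1}^q\gamma_lC(\psi_l;\cdot)+\delta\sigma_Z^2C_Z\quad\text{at }w_0,\ldots,w_m. \tag{A12}
$$
This relation has $2q+1$ terms. In each case, $m+1$ exceeds the bound in the corresponding part of Theorem 1, so the collected coefficients vanish. Each of the $q$ distinct values $\psi_l$ must then occur among the $q$ values $\tilde\psi_l$. None of the latter can therefore equal $\psi_Z$, and $\delta=0$.

For necessity in (i), let $m<2q$, and extend $w_0,\ldots,w_m$ to $2q$ distinct points. Consider a nontrivial combination of the derivatives of $\sum_l\gamma_lg_{\psi_l}$ in the $2q$ variables $(\gamma_l,\nu_l)$. It equals $e^{-t/\phi^2}$ times a nontrivial combination of the functions $t^{\nu_l-1}$ and $t^{\nu_l-1}\log t$, so it has at most $2q-1$ zeros. By Lemma A1 and the inverse function theorem, (A12) can be solved for every small $\delta$ with the range fixed. Taking $\tilde\Sigma_{UU}=\operatorname{var}(U+\delta Z)$ gives an equivalent value with effect $\beta-\delta$. ∎
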